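# The Area of a Randomly Wired Codon Network: What Replaces the Cube Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammerstrom showed that a sheet of neural nodes with receptive fields of size $n$ takes area $O(n^3)$ per node when every connection has its own wire. He remarked that hybrid layouts might do better, by an amount depending on the algorithm and the implementation. This report determines that amount for his higher-order model, in which a node takes a majority vote of $c\ge3$ *codons*, each a look-up table on $r$ inputs from a square receptive field. For fixed $r\ge2$, every such network can be built in area $O(c+nc^{1-1/r})$ per node. For all but an exponentially small fraction of the choices of codon inputs, this is optimal up to a constant factor. The lower bound holds for every routing of the signals by branching wires. It also holds for every deterministic algorithm that works for all table contents, with each table stored in one place. When $c$ is proportional to $n$, the cube is therefore replaced by $n^{2-1/r}$. Matching bounds are also given for three dimensions and for multiplexed links.

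## 1. INTRODUCTION

The cost of a large neural network is mostly the cost of its interconnect. Hammerstrom [Ham88] studied this cost for connection nodes (CNs) built from the codons of Marr [Mar70]. A codon reads a few inputs from the receptive field of its CN and casts a vote, and the codons overlap at random. With a dedicated metal line per connection, the area per CN grows as the cube of the receptive field size $n$. His report observes that a bounded network can be made cheaper by spreading out its dendritic computation, and leaves open what such hybrids can achieve.

For first-order nodes there is a familiar answer. In a crossbar each input line crosses each summing line, and the area per CN is $O(n)$. A codon of order $r\ge2$, however, requires $r+1$ specified signals to come together: its $r$ inputs and the sum to which it contributes. A crossbar provides no such meetings. One can give each of a CN's $c$ codons its own row across a bus of $n$ inputs, as in a programmable logic array, but this costs $nc$ per CN.

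The question of this report is what the meetings really cost, when wires may branch, the codons of different CNs may be interleaved, and messages may be recoded along the way.

### 1.1. How Far the Cube Law Can Be Broken

Fix $r\ge2$ and let $c\ge3$. Suppose that each link of a processor grid carries at most $T$ bits per evaluation of the network, where $T$ is at least a constant depending on $r$. For almost every choice of codon inputs, the least number of grid sites per CN is

$$\Theta\!\left(c+\frac{n\,c^{1-1/r}}{T^{2}}\right)\ \text{ in the plane},\qquad \Theta\!\left(c+\frac{n^{1/2}\,c^{1-1/(2r)}}{T^{3/2}}\right)\ \text{ in space}. \tag{1}$$

The constants depend only on $r$, and in particular not on the size of the sheet. The upper bounds hold for every choice of codon inputs. The lower bounds cover two kinds of design: those that route the signals unchanged, and those that run any deterministic algorithm on programmable tables, each table being stored at a site of its own.

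The networks that fit within a smaller budget are also counted. When $c\ge\log_2 n$, shrinking the receptive field preserves as much freedom in choosing codons as any design of these two kinds, to within $O(1)$ bits per codon.

### 1.2. Earlier Work

Kolmogorov and Barzdin [KoB67] found the volume needed by a random network of bounded fan-in, and Thompson [Tho80] bounded chip area by the information crossing a bisection. Blake [Bla26] gives a recent treatment of bounded-degree message passing on meshes in two and three dimensions. A group of $n$ neighboring CNs involves only $O(n)$ signals, so counting the signals across its bisection yields area at most of order $n$ per CN. It cannot detect the factor $c^{1-1/r}$ in (1).

The closest constructions concern complete connectivity. Chklovskii [Chk04] estimated the volume saved by branching axons and dendrites in a totally connected first-order network. O'Gorman et al. [OHR19] made every $k$-subset of $n$ qubits on a line adjacent at some point in $O(n^{k-1})$ steps. Read as a layout with $k=r+1$, their network supplies all possible codons at area $O(n^r)$ per CN. For $c=n$ and bounded $T$, these methods and the logic array leave the area between $n$ and $n^2$. Equation (1) places it at $n^{2-1/r}$.

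Several of the tools used here are standard. The construction sorts the codons in Morton order [Mor66], which is also used to store sparse tensors [LSV18]. It then applies the recursive layout method of Leiserson [Lei80] and Valiant [Val81]. The lower bound uses the fooling set for disjointness [KuN97], and it cuts the chip into many squares, as did Bilardi and Preparata [BiP86]. Bender et al. [BBF10] obtained memory-traffic bounds for sparse matrix-vector products by counting the sparsity patterns that cheap programs can handle. The central step here, Lemma 6, is a count of that general kind over all hierarchical groupings of the codons. It gives a bound with no logarithmic loss.

## 2. NETWORK MODEL

The network is a single level of CNs with the binary voting rule of [Ham88, Section 3.3]. The parameters $n$ and $r$ are called $f_v$ and $f_c$ there. All constants, including those hidden in asymptotic notation, depend only on $r$. Logarithms are to base 2.

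**Definition 1:** Let $L$ be a multiple of $s$, and put $n=s^2$ and $N=L^2$. The CNs are indexed by $\{0,\dots,L-1\}^2$. The binary inputs form a separate layer indexed by $\{0,\dots,L+s-2\}^2$. The *receptive field* of CN $i$ is $i+\{0,\dots,s-1\}^2$.

Each CN has $c$ numbered codons. A codon has an $r$-tuple of inputs from the receptive field, with repetition allowed, and a *table* $\{0,1\}^r\to\{0,1\}$ that gives its vote. The CN outputs 1 when more than $c/2$ of its codons vote 1.

The *wiring* is the list of all the $r$-tuples. A *random wiring* is chosen uniformly from the $n^{rcN}$ possibilities. □

**Definition 2:** A *signal* is an input or a CN. A codon is *incident* with its inputs and with its own CN. The sheet is divided into $G=N/n$ square *blocks* of $n$ CNs, each block having $m=cn$ codons. The signals of a block are its CNs and the inputs in their receptive fields. □

A block has at most $n+(2s-1)^2\le5n$ signals. A signal belongs to at most four blocks, any two of which touch along a side or at a corner.

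**Definition 3:** Let $d\in\{2,3\}$. A *p-graph* is a finite set of processor nodes (PNs) in $\mathbb Z^d$, with a *link* between each pair at distance 1. Its *cost* is the number of PNs. A *placement* assigns a *home* PN to every signal and every codon, with different codons having different homes. □

The p-graph may have any shape, and the placement need not resemble the sheet.

**Definition 4:** An *implementation* of a wiring, with multiplexing factor $T\ge1$, consists of a p-graph, a placement, and one of the following.

- In a *routed* implementation, each signal has a connected subgraph that contains its home and the homes of all incident codons. Each link belongs to at most $T$ of these subgraphs.
- In a *programmable* implementation, each input bit and each table is initially known only at its home. The PNs exchange bits on a fixed schedule in which each link carries at most $T$ bits in total. A bit sent may be any function of what its sender knows. At the end, for all inputs and all tables, the home of each CN knows that CN's output.

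The whole design may depend on the wiring. □

A routed implementation describes branching axons and dendrites, whether the tables are fixed or not. A programmable implementation may also combine or encode signals, or move the tables. The factor $T$ accounts for levels of metal as well as for time sharing. As in [Ham88], delay is not charged.

One quantity governs the analysis:

$$B=\frac{n}{c^{1/r}}. \tag{2}$$

If $B$ inputs are selected from a receptive field, then on average $c(B/n)^r=1$ codon of that CN lies entirely among them. Informally, a bundle of signals must be about $B$ wide before it offers one useful meeting per signal. In the plane such a bundle occupies a $B\times B$ square and serves about $B$ codons there, which suggests area $B$ per codon. The next two sections prove that this estimate is right.

## 3. A HYBRID LAYOUT

Throughout this section $r\ge2$, $k=r+1$ and $b=\max(B,1)$. Note that $b\le n$. The codons of a block are first ordered so that long runs share their signals. A circuit is then built on this order and laid out recursively.

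### 3.1. Grouping the Codons

**Lemma 1:** The codons of any block can be arranged in a list of length $O(m)$, with blank entries allowed, so that any $u\ge b$ consecutive entries are incident with $O\big(b(u/b)^{1/k}\big)$ signals. The length is the same for all blocks.

**Proof:** Choose integers $p,q$ with $5n\le2^p<10n$ and $b\le2^q<2b$. Number the signals of the block with integers in $[0,2^p)$. A codon, described by its CN and its inputs, is then a point of $[0,2^p)^k$. Divide this cube into cells of side $2^q$. Since $(n/b)^r\le c$, the number of cells is at most

$$(10n/b)^k\le10^k\,m/b. \tag{3}$$

Visit the cells in Morton order: divide the cube into its $2^k$ subcubes, and visit each in turn, recursively. For each cell, list its codons followed by $2^q$ blanks. By (3) the length is at most $(1+2\cdot10^k)m$.

A run of $u\ge b$ entries meets $v\le u/b+2\le3u/b$ consecutive cells. Let $e$ be the least integer with $2^{ke}\ge v$. These cells lie in at most two of the recursive cubes of side $2^{q+e}$. The number of incident signals is therefore at most $2k\,2^{q+e}\le8kb(3u/b)^{1/k}$. □

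Pad the list with blanks to length $2^{dh}=O(m)$. Make its entries, in order, the leaves of a complete $2^d$-ary tree of height $h$. A *gate* will mean a Boolean element with $O(1)$ incoming and outgoing one-bit wires. A table look-up is one gate.

**Lemma 2:** The outputs of a block are computed by a circuit whose gates are assigned to the vertices of this tree, such that:

(a) every wire joins gates at the same vertex, or at a parent and its child;

(b) a vertex with $u$ leaves below it has at most

$$f(u)=C\min\{u,\ b(u/b)^{2/5}\} \tag{4}$$

gates, where $C\ge1$ is a constant;

(c) the inputs and outputs are at the root, and each table is at the leaf of its codon.

**Proof:** At each vertex put a repeater for every input incident with a codon below it. The repeater is fed from the parent, and feeds the children that need it. At a leaf, the repeaters feed the table. At the root, put repeaters for all the inputs of the block.

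Suppose that CN $i$ has $c_i\ge1$ codons below an internal vertex. Put there an adder of $O(\log 2c_i)$ gates, which sums the binary vote counts for CN $i$ supplied by the children. At the root, also compare each total with $c/2$. This gives (a) and (c).

A vertex with $u$ leaves clearly has $O(u)$ gates. If $u\ge b$, then by Lemma 1 and $k\ge3$, its codons are incident with $w=O(b(u/b)^{1/3})$ signals. Since $\sum_i c_i\le u$, Hölder's inequality gives

$$\sum_i\log 2c_i=O\Big(\sum_i c_i^{1/10}\Big)=O\big(w^{9/10}u^{1/10}\big)=O\big(b(u/b)^{2/5}\big). \tag{5}$$

The at most $4n$ repeaters of the root also obey (4), because there $u\ge m$ and $b(m/b)^{1/k}=(b^rcn)^{1/k}\ge n$. □

### 3.2. Routing the Wires

The *floor* of a lattice cube is its face with least last coordinate, and the last coordinate is called the height. The next lemma is a form of the routing argument of [KoB67].

**Lemma 3:** Let $X$ and $X'$ be lattice cubes, possibly equal, with sides $\ell\ge\ell'$. Suppose that some wires are to join the floor of $X$ to the floor of $X'$, with $O(1)$ ends at each point. They can be routed with $O(1)$ wires per link, inside the smallest box containing both cubes. Moreover, on each lattice line used, every fixed coordinate lies in the corresponding range of $X$ or of $X'$.

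**Proof:** Let $d=3$, and write the first two coordinates of the ends of a wire as $(x,y)$ and $(x',y')$. Two wires conflict if they have the same $y$ or the same $x'$. Each wire conflicts with $O(\ell)$ others, so greedy coloring separates conflicting wires with $O(\ell)$ colors. Assign $O(1)$ colors to each of the $\ell$ heights of $X$.

A wire runs vertically to its assigned height, then along the first axis to $(x',y)$, then along the second axis to $(x',y')$, and then vertically to its end. The coloring bounds the number of wires on each horizontal line. The bound on wire ends does the same for each vertical line.

For $d=2$ there are only $O(\ell)$ wires. Assign $O(1)$ of them to each height, and use a single horizontal segment for each. □

**Theorem 4:** For each $r\ge2$ there are constants $T_0,C_0\ge1$ such that, for $T\ge T_0$, every wiring has implementations of both kinds with cost at most

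$$C_0\,cN\left[1+\left(\frac{B}{T^d}\right)^{1/(d-1)}\right]. \tag{6}$$

This remains true for any $L\ge s$, whether or not $s$ divides $L$.

**Proof:** Enlarging $L$ to a multiple of $s$ multiplies $N$ by at most 4, so assume that $s$ divides $L$. Let $\sigma\ge1$ be an integer to be chosen later, and put $\ell_j=\lceil f(2^{dj})^{1/(d-1)}\rceil$. This sequence is nondecreasing.

*Placement.* An interval of rank 0 consists of $\ell_0$ integers marked 0, followed by $\sigma$ unmarked integers. An interval of rank $j$ consists of two intervals of rank $j-1$, separated by $\ell_j$ new integers marked $j$. Each integer has at most one mark.

Give the root of a block's tree a product of $d$ intervals of rank $h$, called the *module* of the block. Give its children the $2^d$ products of the subintervals of rank $h-1$, and continue recursively. The *core* of a vertex of rank $j$ is the part of its cube in which every coordinate is marked $j$. The floor of the core has $\ell_j^{d-1}$ points, so the gates of the vertex can be placed at distinct points of it.

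The side of a module is

$$S=2^h\Big(\sigma+\sum_{j=0}^h2^{-j}\ell_j\Big). \tag{7}$$

Put $\alpha=\frac1{d(d-1)}$ and $\delta=\frac1d-\frac{2}{5(d-1)}$, both of which are positive. With $u=2^{dj}$, equation (4) gives

$$2^{-j}\ell_j=O\Big(b^{\alpha}\min\big\{(u/b)^{\alpha},\,(u/b)^{-\delta}\big\}\Big). \tag{8}$$

These bounds decrease geometrically on both sides of $u=b$, so their sum is $O(b^\alpha)$. Hence

$$S^d=O\big(m(\sigma^d+b^{1/(d-1)})\big). \tag{9}$$

*Wires within a module.* For each tree vertex, use Lemma 3 to route the wires within its core and those between its core and each child's core. For a vertex of rank $j$, these wires stay in its cube, and they use only lines whose fixed coordinates are marked $j$ or $j-1$. Every line has a fixed coordinate, and cubes of the same rank are disjoint. A link is therefore used on behalf of at most two tree vertices, and carries $O(1)$ wires.

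*Wires between modules.* Arrange the modules in a square array, in the same order as their blocks. Make the home of each input one of its root repeaters, and connect that repeater to the at most three others. These wires join touching modules. Apply Lemma 3 to the root cores of each touching pair. Each link lies in $O(1)$ of the resulting boxes. Altogether, a link carries at most a constant number $T_0$ of wires, independently of $\sigma$.

*Multiplexing.* Choose $\sigma=\lfloor(T/T_0)^{1/(d-1)}\rfloor$, and merge each aligned cube of side $\sigma$ into one PN. A new link carries at most $T_0\sigma^{d-1}\le T$ wires. The unmarked integers ensure that any two tables differ by more than $\sigma$ in some coordinate, so their homes remain distinct. The number of PNs is at most $2^dGS^d/\sigma^d$, and (9) gives (6).

Evaluating the circuit gives a programmable implementation. The repeater wires of each input, and the wires leading from the tables of each CN to its output, give the connected subgraphs of a routed implementation. □

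At $T=T_0$ the design is an ordinary combinational circuit, with at most one gate per site and a bounded number of wires per link. For larger $T$, the cost counts PNs and does not charge for their internal switching.

## 4. COMMUNICATION BOUNDS

The lower bound has three steps. Signals used on both sides of a boundary force communication across it. A random block has many such signals, however its codons are grouped. Finally, a small p-graph has too few links to carry them. In this section $r=1$ is allowed.

### 4.1. A Single Boundary

**Definition 5:** Given an implementation and a set $Q\subset\mathbb Z^d$, a signal is *split* by $Q$ if it is incident with a codon homed in $Q$ and with a codon homed outside $Q$. Let $\lambda(Q)$ be the number of split signals, and let $\partial(Q)$ be the number of links with exactly one end in $Q$. □

**Lemma 5:** In an implementation of either kind, $\lambda(Q)\le8T\,\partial(Q)$.

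**Proof:** In a routed implementation each split signal uses a link leaving $Q$, which proves the bound.

Consider a programmable implementation. For each split signal choose a *witness*, an incident codon on the opposite side of the boundary from the signal's home. Let $J_1$ be the first $\lceil c/2\rceil$ codon numbers and $J_2$ the last $\lceil c/2\rceil$. Classify the split signals in three ways: as inputs or CNs, by the side on which their homes lie, and by whether the witness has its number in $J_1$. One of the eight classes, $F$, has $|F|\ge\lambda(Q)/8$. All its witnesses are on one side, and their numbers lie in a single set $J\in\{J_1,J_2\}$.

In every CN, give the $\lfloor c/2\rfloor$ codons numbered outside $J$ the constant table 1. The output of the CN is now the OR of its remaining votes. Give the constant table 0 to all remaining codons that are not witnesses for $F$. Set all inputs outside $F$ to 0. Call the sequence of bits crossing the boundary the *transcript*. It suffices to exhibit $2^{|F|}$ distinct transcripts, since then $|F|\le T\partial(Q)$.

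Suppose that $F$ consists of CNs. Their witnesses are distinct, and may be given arbitrary constant tables. The other side has fixed initial data and must output these $|F|$ constants. Different choices thus give different transcripts.

Suppose instead that $F$ consists of inputs. For $X,Y\subseteq F$, define the run $(X,Y)$ as follows. The inputs equal to 1 are those in $X$. Each witness computes the OR of those members of $Y$ for which it was chosen. All outputs are then 0 exactly when $X\cap Y=\emptyset$.

Assume that the runs $(X,F\setminus X)$ and $(X',F\setminus X')$ have the same transcript. One side holds the first set and the other side holds the second. In the mixed run $(X,F\setminus X')$, each side therefore behaves as it did in one of the original runs, and all outputs are 0. Hence $X\subseteq X'$, and by symmetry $X=X'$. □

### 4.2. A Single Block

**Definition 6:** A *hierarchy* for a block is a rooted tree with at most eight children per vertex, in which the block's codons occupy distinct leaves. The *load* of an edge is the number of signals incident with codons of the block on both sides of the edge. The block is *$\beta$-rigid* if, in every hierarchy, the edges of load at least $\beta/38$ have total load at least $m/2$. □

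Rigidity depends only on the wiring of that block.

**Lemma 6:** Let $rc\ge6$ and $E=(rc-5)n$. There is a constant $C_1\ge1$ such that, for every $\beta\ge1$, a randomly wired block satisfies

$$\Pr[\text{the block is not }\beta\text{-rigid}]\le(C_1\beta/B)^{E}. \tag{10}$$

**Proof:** We may assume $\beta\le B$, and so $\beta\le m$. Suppose that some hierarchy violates rigidity. It will be reduced to a short description, with which a random wiring is unlikely to agree.

*Coarsening the tree.* Repeatedly select a deepest vertex with more than $\beta$ surviving codons below it, and delete its subtree. At most $m/\beta$ vertices are selected. Add all their least common ancestors, obtaining a set $Z$ that is closed under this operation and has $|Z|\le2m/\beta$.

Partition the original tree into the single vertices of $Z$ and the components left by removing $Z$. Every part holds at most $\beta$ codons. The number of parts is at most

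$$1+9|Z|\le t,\qquad\text{where } t=19m/\beta. \tag{11}$$

A component has at most one vertex of $Z$ directly below it, since two would have their least common ancestor in the component. Contracting the parts therefore gives a rooted tree $H$ with at most eight children per vertex.

The edges of $H$ keep their loads. By (11), those of load below $\beta/38$ contribute at most $m/2$. The others contribute less than $m/2$, by the choice of hierarchy. The total load in $H$ is thus at most $m$.

*Counting descriptions.* For each signal $v$, let $U_v$ be the set of parts holding a codon incident with $v$. Call $H$, together with all the sets $U_v$, a *sketch*. Let $H_v$ be the smallest subtree containing $U_v$, or just the root if $U_v$ is empty. An edge lies in $H_v$ exactly when $v$ contributes to its load. So the trees $H_v$ have at most $m+5n\le6m$ vertices in total.

There are at most $4^t\le2^{38m}$ ordered rooted trees $H$. The top vertices of the $H_v$ can be chosen in at most $t^{5n}$ ways. Now traverse each $H_v$ depth first, writing nine bits at every vertex. Eight bits say which children belong to $H_v$, and one says whether the vertex belongs to $U_v$. The concatenated string can be decoded from left to right, and can be padded to length $54m$. The number of possible sketches is therefore at most

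$$2^{92m}\,t^{5n}. \tag{12}$$

*The probability of one description.* Fix a possible sketch. Since a part holds at most $\beta$ codons, it belongs to $U_v$ for at most $r\beta$ inputs $v$. Also $|U_i|\le c$ for each CN $i$.

In any wiring that has this sketch, each codon of CN $i$ has a part in $U_i$ that belongs to $U_v$ for all its inputs $v$. At most $c(r\beta)^r$ of the $n^r$ possible tuples meet this condition. The codons are independent, so the probability that all of them meet it is at most

$$\left(\frac{c(r\beta)^r}{n^r}\right)^m=\left(\frac{r\beta}{B}\right)^{rm}. \tag{13}$$

Finally, $t=19c^{1+1/r}B/\beta\le19^cB/\beta$. Multiplying (12) by (13) bounds the probability in (10) by

$$\big(2^{92}\,19^5\,r^r\big)^m\,(\beta/B)^{E}. \tag{14}$$

Since $rc\ge6$ implies $m\le6E$, this proves (10). □

### 4.3. The Whole Sheet

An implementation may interleave different blocks in any manner. The next lemma shows that their costs nevertheless add.

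**Lemma 7:** There is an integer constant $C_2$ with the following property. If a wiring has an implementation of cost $A$, then for every $\beta\ge1$ the number $R(\beta)$ of its $\beta$-rigid blocks satisfies

$$R(\beta)\le C_2\,\frac Am\left(\frac{T^d}{\beta}\right)^{1/(d-1)}. \tag{15}$$

**Proof:** Translate the p-graph into $[0,2^p)^d$ for some $p$, and then shift it by a uniformly random lattice vector from $[0,2^p)^d$. The dyadic subcubes of $[0,2^{p+1})^d$, down to single points, form a hierarchy for every block.

Let $\lambda_g(Q)$ be the load, for block $g$, of the edge above the cube $Q$. A signal belongs to at most four blocks, so Lemma 5 gives

$$\lambda_g(Q)\le8T\partial(Q),\qquad\sum_g\lambda_g(Q)\le32T\partial(Q). \tag{16}$$

A cube of side $2^j$ has $\partial(Q)\le6\cdot2^{j(d-1)}$. Its load for a block can therefore reach $\beta/38$ only if

$$2^j\ge\rho,\qquad\text{where }\rho=\left(\frac{\beta}{1824\,T}\right)^{1/(d-1)}. \tag{17}$$

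There are at most $3A$ links. For $j\le p$, each link joins different cubes of side $2^j$ with probability $2^{-j}$. The expected sum of $\partial(Q)$ over the cubes of that side is thus at most $6A\,2^{-j}$. Consequently there is a shift for which the sum over all proper subcubes of side at least $\rho$ is at most $12A/\rho$.

Each rigid block puts total load at least $m/2$ on the edges above these cubes. By (16), $R(\beta)m/2\le384\,TA/\rho$, which is (15). □

**Theorem 8:** Let $rc\ge6$, $a\ge1$ and $T\ge1$. The fraction of wirings having an implementation of either kind with cost at most $acN$ is at most

$$\left(\frac{C_3\,a^{d-1}T^d}{B}\right)^{(rc-5)N}, \tag{18}$$

where $C_3$ depends only on $r$.

**Proof:** Put $\beta_j=4^ja^{d-1}T^d$. For each block $g$, let $j_g$ be the least $j\ge0$ for which the block is not $\beta_j$-rigid. This exists because no load exceeds $5n$.

Suppose that the wiring has an implementation of cost at most $acN=amG$. Lemma 7 gives $R(\beta_j)\le C_2G\,2^{-j}$, so

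$$\sum_g j_g\le\sum_{j\ge0}R(\beta_j)\le2C_2G. \tag{19}$$

At most $2^{(2C_2+1)G}$ sequences of nonnegative integers $(j_g)$ satisfy (19). The blocks are wired independently. By Lemma 6, each such sequence occurs with probability at most

$$\prod_g\left(\frac{C_1\beta_{j_g}}{B}\right)^E\le\left(\frac{4^{2C_2}C_1\beta_0}{B}\right)^{EG}. \tag{20}$$

Sum over the sequences, and use $E\ge1$ and $EG=(rc-5)N$. □

**Corollary 9:** Let $r\ge2$, $c\ge3$ and $T\ge T_0$. For all but a fraction at most $2^{-cN/3}$ of the wirings, the least cost per CN of either kind of implementation is given by (1).

**Proof:** Theorem 4 gives the upper bound. For the lower bound, choose $a$ so that $C_3a^{d-1}T^d=B/2$. Every implementation costs at least $cN$, since codons have distinct homes, and this suffices if $a<1$. Otherwise apply Theorem 8, noting that $rc-5\ge c/3$. In both cases the cost per CN is $\Omega\big(c+c(B/T^d)^{1/(d-1)}\big)$, and substituting (2) gives (1). □

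Table I gives the result for the case considered in [Ham88], in which each input is used a bounded number of times per CN on average.

| Codon order | Area per CN | Volume per CN |
|---|---|---|
| 2 | $n^{3/2}$ | $n^{5/4}$ |
| 3 | $n^{5/3}$ | $n^{4/3}$ |
| 4 | $n^{7/4}$ | $n^{11/8}$ |
| $r$ | $n^{2-1/r}$ | $n^{3/2-1/(2r)}$ |

Table I - Order of the Optimal Cost for Random Wirings, $c=\Theta(n)$ and $T=T_0$

## 5. FREEDOM OF WIRING VS. LOCALITY

The choice of which inputs share a codon is itself a store of information. Poirazi and Mel [PoM01] studied this store for nonlinear dendrites, and Stepanyants et al. [SHC02] estimated the freedom that geometry leaves in choosing single synapses. Theorem 8 is sharp enough to determine how much freedom in choosing codons a given cost allows.

**Definition 7:** Let $W(a,T)$ be the number of wirings having an implementation of either kind with cost at most $acN$. The *wiring information* per codon is

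$$I(a,T)=\frac1{cN}\log\frac{W(a,T)}{(c!)^N}. \tag{21}$$

The denominator discounts the order in which each CN lists its codons. □

**Theorem 10:** Let $r\ge2$, $c\ge\max(3,\log n)$, $T\ge T_0$ and $a\ge2C_0$, and suppose that $a^{d-1}T^d\le B$. Then

$$I(a,T)=r\log\big(a^{d-1}T^d\big)+O(1). \tag{22}$$

The same estimate holds if one counts only the wirings confined to a suitable smaller square receptive field, all of which meet the cost limit.

**Proof:** Write $\beta=a^{d-1}T^d$, and let $\phi=W(a,T)/n^{rcN}$. Since $\frac1c\log c!=\log c+O(1)$ and $B^r=n^r/c$,

$$I(a,T)=r\log B+\frac{\log\phi}{cN}+O(1). \tag{23}$$

Theorem 8 gives

$$\frac{\log\phi}{cN}\le r\log\frac\beta B+\frac5c\log\frac B\beta+O(1). \tag{24}$$

The middle term is at most 5, because $B/\beta\le n$ and $c\ge\log n$. This proves the upper bound in (22).

For the lower bound put $\beta'=\beta/(2C_0)^{d-1}\ge1$ and $s'=\lfloor(\beta'c^{1/r})^{1/2}\rfloor$. Then $1\le s'\le s$. Consider the wirings in which each CN $i$ uses only the inputs $i+\{0,\dots,s'-1\}^2$. For this smaller field, the quantity (2) is at most $\beta'$. By Theorem 4, each of these wirings costs at most $C_0cN\big(1+a/(2C_0)\big)\le acN$. They make up a fraction

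$$\left(\frac{s'^2}{n}\right)^{rcN}\ge\left(\frac{\beta'}{4B}\right)^{rcN} \tag{25}$$

of all wirings. Substituting this in (23) completes the proof. □

In the plane, with $T$ bounded, area $a$ per codon thus buys $r\log a+O(1)$ bits of choice per codon. Hammerstrom argued that affordable networks must be local. Theorem 10 gives this argument a quantitative form: admitting every affordable nonlocal wiring adds only $O(1)$ bits per codon to the freedom that local wirings already have.

## 6. SUMMARY AND CONCLUSIONS

Hybrid layouts do break the cube law, on a sheet of any size. For fixed order $r\ge2$, bounded multiplexing, and a number of random codons proportional to the receptive field size $n$, the best area per CN is $\Theta(n^{2-1/r})$. It is reached by grouping codons according to the signals they share, across the boundaries between CNs. Among programmable implementations, no choice of algorithm improves it by more than a constant factor.

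The result changes the price of higher order. In Table I of [Ham88] the area hardly depends on the order, because the dedicated wires dominate. With an optimal layout, moving from a first-order crossbar to random second-order codons multiplies the area by a factor of order $\sqrt n$.

The results are asymptotic, and the constants in the lower bound are far too large for numerical design. That bound concerns almost all wirings, so it does not settle the special case in which every CN uses the same pattern of codons. Nor does it cover designs that both recode their signals and have their tables compiled in or replicated beforehand. These two cases remain open.
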